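# The Exact Minimax Bias of Sampled Estimators for Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax over many classes is often estimated from a small sample of logits. Lin, Liu and Lin proved that every function of $k<n$ sampled negative logits is biased on some input. Their theorem does not determine the size of the bias, requires the sample to be chosen in advance, and places no bound on the logits. In this paper, we determine the smallest possible worst-case bias exactly, for every $n$, every $k<n$ and every range of logits, among all adaptive randomized estimators. It equals the error of the best degree-$k$ polynomial approximation of $1/t$ on $n+1$ equally spaced points. We also obtain the exact values for relative bias and for log-softmax. In each case, logit vectors with two distinct values are the hardest inputs, and a deterministic function of a uniform sample is optimal.

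## 1 Introduction

A classifier with target logit $\hat y^+$ and negative logits $\hat y_1^-,\dots,\hat y_n^-$ assigns the target class the probability

$$\operatorname{Softmax}(\hat y^+,\hat y_1^-,\dots,\hat y_n^-)=\frac{e^{\hat y^+}}{e^{\hat y^+}+\sum_{i=1}^n e^{\hat y_i^-}}. \tag{1}$$

Training maximizes the logarithm of (1), whose derivative in $\hat y^+$ is one minus (1). When $n$ is large, one evaluates only $k\ll n$ negative logits. The usual choice, sampled softmax, replaces the sum in (1) by a weighted sum over the sample, and it is biased [2].

Lin, Liu and Lin [1, Theorem 3.1] showed that no other formula removes the bias. For $k<n$ indices drawn uniformly without replacement and any $s:\mathbb R^{k+1}\to\mathbb R$, there are logits with

$$\mathbb E\big[s(\hat y^+,\hat y^-_{i_1},\dots,\hat y^-_{i_k})\big]\ne\operatorname{Softmax}(\hat y^+,\hat y_1^-,\dots,\hat y_n^-). \tag{2}$$

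They extended (2) to every sampling distribution fixed before the logits are computed, and to differentiable estimators of log-softmax.

This leaves open how small the bias can be, and whether adaptive sampling helps. We answer both questions. Suppose the negative logits lie in a given interval, and let $1/A$ and $1/B$ be the largest and smallest possible values of (1). We prove that

$$\min_{s}\ \sup_{\text{logits}}\big|\mathbb E[s]-\operatorname{Softmax}\big|=\min_{\deg p\le k}\ \max_{t\in\Gamma}\Big|\frac1t-p(t)\Big|,\qquad \Gamma=\Big\{A+\tfrac jn(B-A):0\le j\le n\Big\}, \tag{3}$$

where $s$ ranges over all adaptive randomized procedures that read at most $k$ negative logits.

The lower bound in (3) follows from a standard symmetrization argument. Our main contribution is the matching estimator. A polynomial that is accurate on $\Gamma$ can be very inaccurate between the grid points, so it cannot be used directly for general logits. We construct an estimator whose bias on the entire box of logits is no larger than the error on the grid.

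Section 2 reviews earlier work, and Section 3 defines the problem and states the results. Section 4 gives the lemmas, an outline and the main proof. Section 5 concludes, and the appendices contain the remaining proofs. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n$, $k$ | Number of negative classes, and maximum number of negative logits read |
| $x_i=1+ne^{\hat y_i^--\hat y^+}$ | Transformed logit |
| $\bar x=\frac1n\sum_i x_i$ | Reciprocal of (1) |
| $[A,B]$ | Range of each $x_i$ |
| $\Gamma$ | The $n+1$ equally spaced points in (3) |
| $f$, $w$ | Target function, and weight on the bias |
| $\mathcal J_k$ | Sums of functions of at most $k$ coordinates |

## 2 Related Works

The relevant literature falls into three groups.

- **Bias of sampled softmax and impossibility results.** Blanc and Rendle [2] reduce the bias through the sampling distribution. Pu, Lian and Chen [3] compute a delta-method bias of order $1/k$ for the sampled loss. The closest work is [1], which introduced the two-valued test inputs that we use in the lower bound. Zhang [4] shows that an exact sampler given intervals for the weights must sometimes read all of them. Pan [5, Proposition 44] rules out unbiased estimation of a reciprocal mean from a fixed number of independent bounded samples. With a random, unbounded sample size, unbiased estimation of a reciprocal mean is possible [6]. These results do not give the least bias under a fixed budget.

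- **Polynomial methods.** Averaging a function on the Boolean cube to obtain a univariate polynomial is due to Minsky and Papert [7]. It underlies work on approximate inclusion–exclusion [8, 9] and on approximating OR with small error [10]. Best polynomial approximation is also an established way to minimize bias when the data are binomial counts [11, 12]. There the mean of an estimator is automatically a polynomial in one parameter. Here it is a function of $n$ real variables and need not be a polynomial.

- **Approximation by sums of functions of fewer variables.** Our problem is equivalent to uniform approximation on a cube by sums of $k$-variate functions. Under sign conditions on mixed derivatives, this problem was treated for $(n,k)=(2,1)$ by Rivlin and Sibner [13], for $k=n-1$ by Flatto [14] and Babaev [15], and for $(n,k)=(3,1)$ by Aliev, Guliyev and Jabiyev [16]. We solve it for all $(n,k)$ for the reciprocal and the logarithm of a sum. We know of no earlier solution for general $(n,k)$.

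## 3 Problem Definition and Main Result

Fix $\hat y^+$, and suppose every negative logit lies in $[y_{\min},y_{\max}]$, where $y_{\min}<y_{\max}$. Put

$$x_i=1+ne^{\hat y_i^--\hat y^+},\qquad A=1+ne^{y_{\min}-\hat y^+},\qquad B=1+ne^{y_{\max}-\hat y^+}.$$

Then $\boldsymbol x$ ranges over $[A,B]^n$, and (1) equals $1/\bar x$.

**Definition 3.1.** A *$k$-query estimator* knows $n$, $\hat y^+$ and the range. It reads at most $k$ negative logits, choosing each index from a random seed and the values already read. It returns a real number $s(\boldsymbol x)$, which is jointly measurable in the seed and the input, and integrable for each input.

We measure bias by $w(\bar x)\,|\mathbb E[s(\boldsymbol x)]-f(\bar x)|$ in three cases:

$$(f(t),w(t))=\begin{cases}(1/t,\ 1)&\text{bias for softmax},\\(1/t,\ t)&\text{relative bias for softmax},\\(-\log t,\ 1)&\text{bias for log-softmax}.\end{cases} \tag{4}$$

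**Theorem 3.2.** *Let $0\le k<n$. In each case of (4),*

$$\min_{s}\ \sup_{\boldsymbol x\in[A,B]^n}w(\bar x)\,\big|\mathbb E[s(\boldsymbol x)]-f(\bar x)\big|\;=\;\min_{\deg p\le k}\ \max_{t\in\Gamma}\ w(t)\,|f(t)-p(t)|\;>\;0, \tag{5}$$

*where $s$ ranges over all $k$-query estimators. The lower bound holds already on $\{A,B\}^n$. The minimum is attained by a deterministic function of $k$ values sampled uniformly without replacement.*

Thus the optimal estimator belongs to the class considered in [1], and adaptivity gives no worst-case gain. Positivity in (5) extends (2) to adaptive estimators and arbitrarily short ranges. It also removes the differentiability assumption for log-softmax. If $\hat y^+$ varies as well, one takes the supremum of (5) over $\hat y^+$, since the estimator knows it.

The right side of (5) is a finite linear program. For $f(t)=1/t$, the classical de la Vallée Poussin formula [17] gives its value as

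$$\max_{T\subseteq\Gamma,\ |T|=k+2}\ \frac{\prod_{t\in T}t^{-1}}{\sum_{t\in T}w(t)^{-1}\prod_{t'\in T\setminus\{t\}}|t-t'|^{-1}}.$$

To describe its size, let $\beta$ be the value of (5) for $(f,w)=(1/t,1)$, and set

$$\Delta=\frac1A-\frac1B,\qquad \gamma=\frac{B+A}{B-A},\qquad \rho=\frac{\sqrt B-\sqrt A}{\sqrt B+\sqrt A},\qquad \Lambda=\sum_{j=1}^k\operatorname{arccosh}\frac{\gamma}{\sqrt{1-j^2/n^2}}.$$

**Corollary 3.3.** *For all $0\le k<n$,*

$$\Big(1-\frac{8k^2}{n}\Big)\frac\Delta2\rho^k\le\beta\le\frac\Delta2\rho^k, \tag{6}$$

$$\frac{\Delta e^{-\Lambda}}{8\sqrt n}\le\beta\le2n(k+1)\,\Delta e^{-\Lambda}. \tag{7}$$

*Consequently $\log(\Delta/\beta)=\Lambda+O(\log(k+2))$, where $\Lambda=\Theta\big(k\log(1/\rho)+k^2/n\big)$. All implied constants are absolute.*

On a fixed range, the least bias therefore decays at least geometrically in $k$. The proof, in Appendix B, uses classical univariate tools. The upper bound in (6) is Chebyshev's error on the whole interval. Exponents of the type $\Lambda$ occur in Beckermann and Kuijlaars' analysis of conjugate gradients [18].

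For unrestricted logits, which is the setting of [1], the answer depends only on $n$ and $k$.

**Corollary 3.4.** *If the logits range over all of $\mathbb R$, the least worst-case bias of a $k$-query estimator of (1), for $k<n$, is*

$$\min_{\deg p\le k}\ \max_{j\in\{0,\dots,n\}}\big|\mathbf 1[j=0]-p(j)\big|=\exp\Big(-\sum_{j=1}^k\operatorname{artanh}\frac jn+O(\log(k+2))\Big).$$

Finally, bias is not confined to worst-case inputs. This remains so when sampling uses discrete information about all logits, such as their ranking or their rounded values.

**Proposition 3.5.** *Let $k<n$, and give a $k$-query estimator the value of any fixed measurable, countably valued function of all logits. For each $\hat y^+$, the set of negative logit vectors at which it is unbiased for softmax has Lebesgue measure zero. The same holds for log-softmax.*

These two statements are proved in Appendix C.

## 4 Main Proof

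We state three lemmas, outline the argument, and then prove Theorem 3.2.

### 4.1 Preliminaries

The lemmas are proved in Appendix A.

**Definition 4.1.** For an interval $X$, let $\mathcal J_k$ be the space of finite sums of functions on $X^n$, each depending on at most $k$ coordinates.

The first lemma collects standard facts about this space.

**Lemma 4.2.**

1. *An integral of members of $\mathcal J_k$ that converges absolutely at each point belongs to $\mathcal J_k$.*
2. *The mean of a $k$-query estimator belongs to $\mathcal J_k$.*
3. *Every symmetric $G\in\mathcal J_k$ is the mean of a deterministic function of $k$ values sampled uniformly without replacement.*

The second lemma will let us divide by $\bar x$ without leaving $\mathcal J_k$.

**Lemma 4.3.** *Let $z_0,\dots,z_k>0$. On the simplex $\Sigma=\{0\le v_1\le\dots\le v_k\le1\}$, with $v_0=0$ and $v_{k+1}=1$, put $L(v)=\sum_{j=0}^kz_j(v_{j+1}-v_j)$. Then*

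$$k!\,z_0\cdots z_k\,L(v)^{-k-1} \tag{8}$$

*is a probability density. Draw $v$ from it, draw an independent uniform $U\in[0,1]$, and sort $v_1,\dots,v_k,U$ into $u_0\le\dots\le u_k$. (For $k=0$, just take $u_0=U$.) Every bounded measurable $V$ with $\int_0^1V=0$ satisfies*

$$\mathbb E\prod_{j=0}^k\big(z_j-V(u_j)\big)=\prod_{j=0}^kz_j. \tag{9}$$

The third lemma says that a bound on a polynomial survives when its factors are evaluated at different grid points, provided that the points are ordered like the roots.

**Lemma 4.4.** *Let $z_0<\dots<z_k$ and $P(t)=\prod_{j=0}^k(z_j-t)$. Let $\omega>0$ on $\Gamma$, with $(t-z_0)/\omega(t)$ nondecreasing for $t\ge z_0$. Suppose $|P|\le\varepsilon\omega$ on $\Gamma$. If $k\ge1$, suppose also that equality holds at some $t^*\in\Gamma\cap(z_0,z_1)$. Then for all $a_0\le\dots\le a_k$ in $\Gamma$,*

$$\prod_{j=0}^k|z_j-a_j|\le\varepsilon\,\omega(a_0).$$

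### 4.2 Sketch of Proof for Theorem 3.2

1. Averaging over two-valued inputs turns any estimator into a polynomial of degree at most $k$ on $\Gamma$. This gives the lower bound.
2. The best polynomial on $\Gamma$ interpolates $f$ at $k+1$ points $z_j$, so its error has the factor $P(t)=\prod_j(z_j-t)$.
3. We encode an arbitrary input by a nondecreasing $\Gamma$-valued function $W$ with mean $\bar x$. We then replace $P(\bar x)$ in the error formula by $\mathbb E\prod_j(z_j-W(u_j))$. By Lemma 4.3, the result is the error of a member of $\mathcal J_k$.
4. Since $W$ is monotone and takes values in $\Gamma$, Lemma 4.4 bounds this error by the error on the grid.

### 4.3 Proof of Theorem 3.2

*Proof.* Let $\varepsilon$ denote the polynomial approximation error in (5). If $\varepsilon=0$, then some $f-p$ has $n+1\ge k+2$ zeros. Rolle's theorem would give a zero of $f^{(k+1)}$ in $(0,\infty)$, and there is none. Hence $\varepsilon>0$.

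**Step 1: the lower bound.** Let $G$ be the mean of a $k$-query estimator. By Lemma 4.2, its restriction to $\{A,B\}^n$ is a multilinear polynomial of degree at most $k$ in the indicators $\mathbf 1[x_i=B]$.

Average over the inputs with exactly $j$ coordinates equal to $B$. All of them have $\bar x=t=A+j(B-A)/n$. A monomial of degree $m$ averages to $\binom jm/\binom nm$, so the average of $G$ is $q(t)$ for a polynomial $q$ of degree at most $k$. At some $t\in\Gamma$ we have $w(t)|f(t)-q(t)|\ge\varepsilon$. At least one of the inputs averaged at this $t$ has weighted bias at least $\varepsilon$.

**Step 2: the error of the best polynomial.** Let $p$ attain $\varepsilon$. We use the alternation theorem on a finite set [17]: there are $t_0<\dots<t_{k+1}$ in $\Gamma$ at which $w(f-p)$ equals $\pm\varepsilon$ with alternating signs. Hence $f-p$ has zeros $z_j\in(t_j,t_{j+1})$ for $0\le j\le k$. Put $P(t)=\prod_{j=0}^k(z_j-t)$, and note that $P(-\tau)>0$ for $\tau\ge0$.

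Both target functions have the form

$$f(t)=f(1)+\int_{[0,\infty)}\Big(\frac1{t+\tau}-\frac1{1+\tau}\Big)\,\mu(d\tau). \tag{10}$$

Here $\mu$ is the unit mass at $0$ for $1/t$, and Lebesgue measure for $-\log t$. For $t>0$, define

$$R(t)=\int\frac{\mu(d\tau)}{P(-\tau)(t+\tau)},\qquad \omega(t)=\frac1{w(t)R(t)}.$$

The integral is finite and positive. By (10),

$$f(t)-P(t)R(t)=f(1)+\int\Big(\frac{P(-\tau)-P(t)}{P(-\tau)(t+\tau)}-\frac1{1+\tau}\Big)\,\mu(d\tau).$$

The integrand is a polynomial in $t$ of degree at most $k$, and therefore so is the integral. The left side agrees with $f$, and thus with $p$, at $z_0,\dots,z_k$. It follows that $f-p=PR$. In particular,

$$|P(t)|\le\varepsilon\,\omega(t)\quad\text{for }t\in\Gamma,\qquad\text{with equality at }t_1. \tag{11}$$

We claim that $\omega$ is nondecreasing and concave, and that $(t-z_0)/\omega(t)$ is nondecreasing. For relative bias this is clear, since $\omega$ is the constant $P(0)$. In the other two cases $\omega=1/R$, and $R$ is decreasing. The Cauchy–Schwarz inequality gives $2(R')^2\le RR''$, so

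$$\omega''=\frac{2(R')^2-RR''}{R^3}\le0.$$

Finally, $(t-z_0)R(t)$ is increasing because each $(t-z_0)/(t+\tau)$ is increasing. This proves the claim. Together with (11), it shows that Lemma 4.4 applies with $t^*=t_1$.

**Step 3: the estimator.** For $\boldsymbol x\in[A,B]^n$ and $u\in[0,1]$, let

$$W_{\boldsymbol x}(u)=A+\frac{B-A}{n}\sum_{i=1}^n\mathbf 1\Big[u\ge\frac{B-x_i}{B-A}\Big].$$

This function is nondecreasing in $u$, takes values in $\Gamma$, and has integral $\bar x$. For fixed $u$, it is symmetric in $\boldsymbol x$ and belongs to $\mathcal J_1$.

Write $\mathbb E_\tau$ for the expectation in Lemma 4.3 with parameters $z_0+\tau,\dots,z_k+\tau$, and set

$$H_\tau(\boldsymbol x)=\mathbb E_\tau\prod_{j=0}^k\big(z_j-W_{\boldsymbol x}(u_j)\big).$$

This is bounded and continuous in $\tau$, so we may define

$$G(\boldsymbol x)=f(\bar x)-\int\frac{H_\tau(\boldsymbol x)}{P(-\tau)(\bar x+\tau)}\,\mu(d\tau). \tag{12}$$

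We show that $G\in\mathcal J_k$. Applying (9) to $V=W_{\boldsymbol x}-\bar x$ gives

$$P(-\tau)=\mathbb E_\tau\prod_{j=0}^k\Big((\bar x+\tau)+\big(z_j-W_{\boldsymbol x}(u_j)\big)\Big).$$

Expand the product, subtract $H_\tau(\boldsymbol x)$ and divide by $\bar x+\tau$. We obtain

$$\frac{P(-\tau)-H_\tau(\boldsymbol x)}{\bar x+\tau}=\sum_{S\subsetneq\{0,\dots,k\}}\mathbb E_\tau\Big[(\bar x+\tau)^{k-|S|}\prod_{j\in S}\big(z_j-W_{\boldsymbol x}(u_j)\big)\Big]. \tag{13}$$

Each expression in square brackets is a product of $k$ members of $\mathcal J_1$, so it lies in $\mathcal J_k$. The law of $(u_0,\dots,u_k)$ does not depend on $\boldsymbol x$. Hence (13) lies in $\mathcal J_k$ by Lemma 4.2(1). By (10) and (12),

$$G(\boldsymbol x)=f(1)+\int\Big(\frac{P(-\tau)-H_\tau(\boldsymbol x)}{P(-\tau)(\bar x+\tau)}-\frac1{1+\tau}\Big)\,\mu(d\tau),$$

and this integral converges absolutely. Thus $G\in\mathcal J_k$. Since $G$ is symmetric, Lemma 4.2(3) gives a deterministic function of a uniform sample of size $k$ whose mean is $G$.

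**Step 4: its bias.** The points $W_{\boldsymbol x}(u_0)\le\dots\le W_{\boldsymbol x}(u_k)$ lie in $\Gamma$. For every $\tau\ge0$,

$$|H_\tau(\boldsymbol x)|\le\varepsilon\,\mathbb E_\tau\,\omega\big(W_{\boldsymbol x}(u_0)\big)\le\varepsilon\,\mathbb E_\tau\,\omega\big(W_{\boldsymbol x}(U)\big)\le\varepsilon\,\omega(\bar x).$$

The first inequality is Lemma 4.4. The second holds because $u_0\le U$ and both $W_{\boldsymbol x}$ and $\omega$ are nondecreasing. The third is Jensen's inequality, since $U$ is uniform and $\omega$ is concave. Substituting into (12) yields

$$w(\bar x)\,|G(\boldsymbol x)-f(\bar x)|\le\varepsilon\,w(\bar x)\,\omega(\bar x)\,R(\bar x)=\varepsilon$$

for every $\boldsymbol x\in[A,B]^n$. This matches Step 1. ∎

## 5 Conclusions

We replaced the impossibility theorem of [1] by the exact minimax bias, for softmax and log-softmax, at every sample size and on every common interval of logits. Two-valued inputs determine this value, and uniform sampling attains it even in competition with adaptive methods.

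The result concerns bias and the number of logits read. The optimal estimator is not constrained to $[0,1]$, and we have not bounded its variance or arithmetic cost. The exact optimum under a variance constraint, or with a different interval for each class, is not addressed here.

## A Proof of Lemmas

### A.1 Proof of Lemma 4.2

*Proof.* Fix $a\in X$. Let $\boldsymbol x^T$ agree with $\boldsymbol x$ on $T$ and equal $a$ elsewhere. For $S\subseteq\{1,\dots,n\}$, put

$$G_S(\boldsymbol x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G(\boldsymbol x^T).$$

Then $G_S$ depends only on the coordinates in $S$, and $G=\sum_SG_S$ by Möbius inversion. If $G$ does not depend on some coordinate in $S$, then $G_S=0$. Hence $G\in\mathcal J_k$ if and only if $G_S=0$ whenever $|S|>k$. These linear conditions are preserved by integration, which proves (1).

For (2), fix the seed and write

$$s=\sum_{|S|\le k}s\cdot\mathbf 1[\text{the set of indices read is }S].$$

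If a run reads exactly $S$, then every input that agrees with it on $S$ produces the same run. So each summand depends only on the coordinates in $S$. Now average over the seed and use (1).

For (3), let $K$ be a uniform $k$-subset, and return

$$\sum_{S\subseteq K}\frac{\binom n{|S|}}{\binom k{|S|}}\,G_S(\boldsymbol x).$$

Its mean is $G(\boldsymbol x)$, since $\Pr(S\subseteq K)=\binom k{|S|}/\binom n{|S|}$. Because $G$ is symmetric, the output depends only on the sampled values and not on their indices. ∎

### A.2 Proof of Lemma 4.3

The normalization of (8) is the Hermite–Genocchi formula for $1/t$, also known as Feynman parametrization. The proof below uses the classical homotopy invariance of the integral of a Jacobian.

*Proof.* The case $k=0$ is immediate. Let $k\ge1$, and first suppose that $V$ is smooth. Define

$$I_j(v)=\int_{v_j}^{v_{j+1}}\big(z_j-V(u)\big)\,du,\qquad 0\le j\le k.$$

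Since $\int_0^1V=0$, we have $\sum_jI_j=L>0$. Consider the maps $\lambda=(I_j/L)_{j=0}^k$ and $b=(v_{j+1}-v_j)_{j=0}^k$. Both send $\Sigma$ into the hyperplane $\Pi=\{y\in\mathbb R^{k+1}:\sum_jy_j=1\}$. Both send the facet $\{v_j=v_{j+1}\}$ into $\Pi\cap\{y_j=0\}$, which has dimension $k-1$.

Pull back the closed $k$-form $dy_0\wedge\dots\wedge dy_{k-1}$ under the homotopy $(r,v)\mapsto(1-r)b(v)+r\lambda(v)$. The pullback vanishes on every side face $[0,1]\times\{v_j=v_{j+1}\}$. Stokes' theorem on $[0,1]\times\Sigma$ gives

$$\int_\Sigma\det\frac{\partial(\lambda_0,\dots,\lambda_{k-1})}{\partial(v_1,\dots,v_k)}\,dv=\int_\Sigma\det\frac{\partial(b_0,\dots,b_{k-1})}{\partial(v_1,\dots,v_k)}\,dv=\frac1{k!}. \tag{14}$$

Because $\sum_j\lambda_j=1$, the first integrand equals the $(k+1)\times(k+1)$ determinant

$$\det(\partial_1\lambda,\dots,\partial_k\lambda,\lambda)=L^{-k-1}\det(\partial_1I,\dots,\partial_kI,I).$$

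The column $\partial_iI$ has entry $z_{i-1}-V(v_i)$ in row $i-1$, entry $-(z_i-V(v_i))$ in row $i$, and zeros elsewhere. Expand along the last column. Deleting row $j$ leaves two triangular blocks, and the $k-j$ minus signs in the second block cancel the cofactor sign. Thus

$$\det(\partial_1I,\dots,\partial_kI,I)=\sum_{j=0}^kI_j\prod_{i=1}^j\big(z_{i-1}-V(v_i)\big)\prod_{i=j+1}^k\big(z_i-V(v_i)\big).$$

The $j$th summand is the integral of $\prod_{i=0}^k(z_i-V(u_i))$ over $U\in(v_j,v_{j+1})$. Therefore (14) reads

$$k!\int_\Sigma L(v)^{-k-1}\int_0^1\prod_{i=0}^k\big(z_i-V(u_i)\big)\,dU\,dv=1.$$

Taking $V=0$ shows that (8) is a density. Multiplying by $z_0\cdots z_k$ gives (9).

A general $V$ is an almost everywhere limit of uniformly bounded smooth functions with mean zero. Each $u_j$ has a density, so dominated convergence completes the proof. ∎

### A.3 Proof of Lemma 4.4

*Proof.* Put $\phi_0(t)=|t-z_0|/\omega(t)$ and $\phi_j(t)=|t-z_j|$ for $j\ge1$. Then $\prod_j\phi_j(t)\le\varepsilon$ on $\Gamma$, and we must show $\prod_j\phi_j(a_j)\le\varepsilon$.

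We first prove that, for $a<b$ in $\Gamma$ and $i<j$,

$$\phi_j(b)>\phi_j(a)\quad\Longrightarrow\quad\phi_i(b)\ge\phi_i(a). \tag{15}$$

The hypothesis says that $z_j<(a+b)/2$. If $i\ge1$, the conclusion follows from $z_i<z_j$. If $i=0$ and $a\ge z_0$, it follows from the assumed monotonicity.

It remains to treat $i=0$ and $a<z_0$. Then $a<z_0<t^*<z_1<b$. For every $l\ge1$ we have $\phi_l(a)>\phi_l(t^*)>0$, while

$$\prod_{l=0}^k\phi_l(a)\le\varepsilon=\prod_{l=0}^k\phi_l(t^*).$$

Hence $\phi_0(a)\le\phi_0(t^*)\le\phi_0(b)$, which proves (15).

Now suppose the sequence $(a_j)$ is not constant, and let $a<b$ be two consecutive values that it takes. If $\phi_j(b)\le\phi_j(a)$ for every $j$ with $a_j=b$, replace all entries $b$ by $a$. Otherwise, (15) gives $\phi_i(b)\ge\phi_i(a)$ for every $i$ with $a_i=a$, and we replace all entries $a$ by $b$.

Either operation keeps the sequence ordered, does not decrease $\prod_j\phi_j(a_j)$, and reduces the number of distinct values. We eventually reach a constant sequence, whose product is at most $\varepsilon$. ∎

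## B Proof of Corollary 3.3

Substitute $t=\frac{B-A}2(\gamma-\xi)$, and rescale $\beta$ and $\Delta$ by the same factor. By Theorem 3.2, $\beta$ is then the degree-$k$ approximation error of $g(\xi)=1/(\gamma-\xi)$ on the grid $\xi_i=1-2i/n$, and $\Delta=2/(\gamma^2-1)$. Note that $2\gamma=\rho+1/\rho$.

### B.1 Proof of (6)

Write $\xi=\cos\vartheta$ with $0\le\vartheta\le\pi$. Define a continuous function $\psi$, increasing from $0$ to $\pi$, by

$$e^{\mathrm i\psi(\vartheta)}=\frac{e^{\mathrm i\vartheta}-\rho}{1-\rho e^{\mathrm i\vartheta}},\qquad\text{so that}\qquad\psi'=\frac{1-\rho^2}{1-2\rho\cos\vartheta+\rho^2}=\frac{\sin\psi}{\sin\vartheta}.$$

Put $\Phi(\vartheta)=k\vartheta+\psi(\vartheta)$. For $j>k$, the coefficient of $\cos j\vartheta$ is $4\rho^{j+1}/(1-\rho^2)$ in both $g(\cos\vartheta)$ and $\frac\Delta2\rho^k\cos\Phi$. Their difference is therefore a polynomial in $\xi$ of degree at most $k$. This is Chebyshev's construction, and it gives the upper bound.

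For $k=0$ the lower bound is immediate, so assume $k\ge1$ and $8k^2<n$. Define $\vartheta_j$ by $\Phi(\vartheta_j)=j\pi$ for $0\le j\le k+1$. Since $\psi'$ decreases and $\psi(\vartheta_1)=\pi-k\vartheta_1$, on $[\vartheta_1,\pi]$ we have

$$\Phi'\le k+\frac{\sin k\vartheta_1}{\sin\vartheta_1}\le2k.$$

Consecutive grid angles $\arccos\xi_i$ differ by at most $\delta=2\arcsin n^{-1/2}$. Also $\sin\frac\pi{8k}\ge\frac1{\sqrt8\,k}>n^{-1/2}$, so $2k\delta<\pi/2$.

Keep $\vartheta_0=0$ and $\vartheta_{k+1}=\pi$, and round every other $\vartheta_j$ up to a grid angle. At these $k+2$ grid points, $\cos\Phi$ alternates in sign and has absolute value at least

$$\cos2k\delta=1-2\sin^2k\delta\ge1-8k^2\sin^2(\delta/2)=1-8k^2/n.$$

A polynomial with smaller error than the lower bound in (6) would differ from Chebyshev's by a polynomial of degree at most $k$ with $k+1$ sign changes. This is impossible. ∎

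### B.2 Proof of (7)

Give $\xi_i$ the probability $\alpha_i=4^{-n}\binom{2i}i\binom{2n-2i}{n-i}$. The bound $4^{-i}\binom{2i}i\ge1/(2\sqrt i)$ for $i\ge1$ shows that $\alpha_0\ge1/(2\sqrt n)$ and that every $\alpha_i\ge1/(2n)$.

Let $r_j=j/n$. The Hahn polynomials with both parameters $-1/2$ are orthogonal for these weights [19, Section 9.5]. They satisfy $Q_0=1$, $Q_1=\xi$ and, on the grid,

$$2\xi Q_j=(1-r_j)Q_{j+1}+(1+r_j)Q_{j-1},\qquad1\le j\le n,$$

where the first term on the right is absent for $j=n$. Computing $\langle\xi Q_j,Q_{j+1}\rangle$ in two ways gives

$$\|Q_{l+1}\|^2=\frac{1+r_{l+1}}2\prod_{j=1}^l\frac{1+r_j}{1-r_j},\qquad 0\le l<n. \tag{16}$$

Let $m_j=\langle g,Q_j\rangle$. Since $(\gamma-\xi)g=1$, we have $2\gamma m_j=(1-r_j)m_{j+1}+(1+r_j)m_{j-1}$ for $1\le j\le n$. Downward induction gives $m_j=\theta_jm_{j-1}$, where

$$\theta_n=\frac1\gamma,\qquad\theta_j=\frac{1+r_j}{2\gamma-(1-r_j)\theta_{j+1}},\qquad\frac1{2\gamma}\le\theta_j\le\frac1\gamma. \tag{17}$$

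Put $\sigma_j^*=\sqrt{\gamma^2-1+r_j^2}$ and $\theta_j^*=(1+r_j)/(\gamma+\sigma_j^*)$. We claim that

$$\theta_j^*\le\theta_j\le(1+1/j)\,\theta_j^*. \tag{18}$$

For the left inequality, observe that $\theta_n^*=\theta_n$ and that $\theta_j^*$ is a fixed point of the increasing map $\theta_{j+1}\mapsto\theta_j$ in (17). Moreover, $\theta_j^*$ is nondecreasing in $j$, because its logarithmic derivative in $r$ is

$$\frac1{1+r}-\frac r{\sigma^*(\gamma+\sigma^*)}\ge0,$$

using $\sigma^*\ge r$ and $\gamma>1$. Downward induction proves the inequality.

For the right inequality, write $\theta_j=(1+r_j)/(\gamma+\sigma_j)$. By (17), $\sigma_j\ge0$, $\sigma_n=\gamma$, and

$$(\gamma-\sigma_j)(\gamma+\sigma_{j+1})=(1-r_j)(1+r_{j+1})\le1-r_j^2+1/n.$$

Let $\tilde\sigma_j=\sqrt{\max\{(\sigma_j^*)^2-1/n,\,0\}}$, which is nondecreasing in $j$. We show $\sigma_j\ge\tilde\sigma_j$ by downward induction. This is clear if $j=n$ or $\tilde\sigma_j=0$. Otherwise the right side of the last display equals $\gamma^2-\tilde\sigma_j^2$. Since $\sigma_{j+1}\ge\tilde\sigma_{j+1}\ge\tilde\sigma_j$, we get $\gamma-\sigma_j\le\gamma-\tilde\sigma_j$, as required. Consequently $\sigma_j^*-\sigma_j\le1/(n\sigma_j^*)\le1/j$, and (18) follows from $\gamma+\sigma_j\ge1$.

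The orthonormal coefficients $c_j=m_j/\|Q_j\|$ are positive, and they are nonincreasing for $j\ge1$ by (16) and (17). We have

$$c_{k+1}=m_0\theta_{k+1}\sqrt{\frac2{1+r_{k+1}}}\ \prod_{j=1}^k\theta_j\sqrt{\frac{1-r_j}{1+r_j}}.$$

With $\theta_j^*$ in place of $\theta_j$, the product equals $\prod_j\sqrt{1-r_j^2}/(\gamma+\sigma_j^*)=e^{-\Lambda}$. By (18), the actual product lies between $e^{-\Lambda}$ and $(k+1)e^{-\Lambda}$. Furthermore,

$$\frac{\alpha_0}{\gamma-1}\le m_0\le\frac1{\gamma-1},\qquad\frac\Delta2\le\frac1{\gamma(\gamma-1)}\le\Delta.$$

Hence

$$\frac{\Delta e^{-\Lambda}}{8\sqrt n}\le c_{k+1}\le\sqrt2\,(k+1)\,\Delta e^{-\Lambda}.$$

The $L^2$ distance from $g$ to the polynomials of degree at most $k$ lies between $c_{k+1}$ and $\sqrt n\,c_{k+1}$. On the grid, $\|\cdot\|_2\le\|\cdot\|_\infty\le\sqrt{2n}\,\|\cdot\|_2$. This proves (7). ∎

### B.3 The Exponent

For $a,b\ge0$ we have $\max\{a,b\}\le\operatorname{arccosh}(\cosh a\cosh b)\le a+b$. Apply this to each term of $\Lambda$, with $a=\log(1/\rho)$ and $b=\operatorname{artanh}(j/n)$.

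The sum $\sum_{j\le k}\operatorname{artanh}(j/n)$ is $\Theta(k^2/n)$. Indeed, each term is at least $j/n$, and is at most $2j/n$ when $j\le n/2$. The whole sum is at most $n\int_0^1\operatorname{artanh}r\,dr=n\log2$. We obtain

$$\Lambda=\Theta\big(k\log(1/\rho)+k^2/n\big),\qquad\Lambda=k\log(1/\rho)+O(k^2/n).$$

The estimate for $\log(\Delta/\beta)$ now follows from (6) when $16k^2\le n$, and from (7) otherwise. ∎

## C Unrestricted Logits

### C.1 Proof of Corollary 3.4

*Proof.* Let $y_{\min}\to-\infty$ and $y_{\max}\to\infty$. The vector $(1/t)_{t\in\Gamma}$, indexed by $j=0,\dots,n$, tends to $(1,0,\dots,0)$. Its distance to the fixed subspace of polynomials in $j$ of degree at most $k$ is continuous. So Theorem 3.2 gives the lower bound. Since $\Delta\to1$ and $\gamma\to1$, Corollary 3.3 gives the asymptotic formula.

For the upper bound we use the exponential-race form of the Gumbel-max trick. Let $\eta_0,\dots,\eta_n$ be independent standard exponential variables, and put

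$$N=\sum_{i=1}^n\mathbf 1\big[\eta_ie^{-\hat y_i^-}<\eta_0e^{-\hat y^+}\big].$$

Then $\Pr(N=0)$ equals (1). For the optimal polynomial $p$, the function $\mathbb E[p(N)]$ is symmetric and lies in $\mathcal J_k$ by Lemma 4.2(1). It differs from (1) by at most $\max_j|\mathbf 1[j=0]-p(j)|$. Lemma 4.2(3) turns it into an estimator. ∎

### C.2 Proof of Proposition 3.5

*Proof.* For each value of the extra information, the procedure is a $k$-query estimator, with a measurable mean $G\in\mathcal J_k$. There are countably many such values, and the change of variables from logits to $\boldsymbol x$ preserves null sets. It therefore suffices to show that $Z=\{\boldsymbol x:G(\boldsymbol x)=f(\bar x)\}$ is null.

Suppose not, and take a compact $K\subseteq Z$ of positive measure. Translation is continuous in $L^1$, so for small $\delta>0$ the sets $K-\delta\boldsymbol e$, $\boldsymbol e\in\{0,1\}^n$, have a common point $\boldsymbol x$. Thus all vertices $\boldsymbol x+\delta\boldsymbol e$ lie in $Z$.

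The alternating sum of $G$ over these vertices is zero, because $k<n$. The alternating sum of $f(\bar x)$ is an $n$th difference of $f$ with step $\delta/n$. It equals $\pm(\delta/n)^nf^{(n)}(\zeta)$ for some $\zeta>0$, which is nonzero for both $f(t)=1/t$ and $f(t)=-\log t$. This is a contradiction. ∎
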